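\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A One-Sided Regret Analysis for\\ Cooperative Multi-Player Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang, Jafarnia-Jahromi and Jain proved that players who share a reward, but cannot see one another's actions, achieve logarithmic regret with the algorithm \texttt{mUCB}. We give a simpler proof of their theorem. The usual analyses of UCB show that the best arm is rarely underestimated and that each other arm is rarely overestimated. We need only the first fact. At the last pull of an arm, the selection rule bounds the reward actually lost on that arm, and taking expectations finishes the proof. The argument covers known and unknown horizons together, and lowers the leading constant from $6+4\sqrt2$ to $4$, which is best possible for this algorithm.
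\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner must find the best of several arms while paying for every pull of an inferior one. Lai and Robbins \cite{LR} showed that this cost, the regret, grows logarithmically with the horizon. The upper confidence bound (UCB) rule of Auer, Cesa-Bianchi and Fischer \cite{ACF} attains that order in finite time. Chang, Jafarnia-Jahromi and Jain \cite{CJJ} carried the rule over to a team whose members each control one coordinate of the arm and cannot communicate. Their main result \cite[Theorem 1]{CJJ} is a logarithmic regret bound for the case of common IID rewards and hidden actions.

Their proof assigns to each inferior arm a threshold number of pulls and a good event with two parts. It shows by contradiction that the threshold is respected on this event, bounds the failure probability of each part, and tunes a parameter to balance the resulting terms.

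We work instead with the reward actually lost on an arm. The index is computed from the very rewards that were collected. An arm whose index is still at least the best mean after $n$ pulls has therefore lost at most $n$ times its exploration bonus, that is, at most $2\sqrt{n\log T}$ for horizon $T$. This holds whether or not its sample mean is accurate. Since the expected loss grows linearly with the number of pulls, the expected number of pulls is $O(\log T)$.

\paragraph*{Related Work.}
The proof in \cite{CJJ} follows the single-player analysis of Lattimore and Szepesv\'ari \cite[Theorem 7.1]{LS}. The other short proofs we know are the three-case argument of \cite{ACF,BC}, the clean-event argument in Slivkins' book \cite[Chapter 1]{Sl}, and Krishnamurthy's recent distillation \cite{Kr}. Each of them bounds the upward deviations of every inferior arm as well as the downward deviations of the best arm. The recent multi-player analysis of Nguyen, Parada and Chang \cite{NPC}, for a Kullback--Leibler index, does the same. Exact leading constants for UCB rules are known from finer analyses; see \cite[Chapter 8]{LS} and \cite{RZ,HKZ}. Han, Khamaru and Zhang \cite[Remark 2]{HKZ} also suggest that subgaussianity should be needed only for the lower tail of an optimal arm.

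The closest argument to ours is that of Abbasi-Yadkori, Pacchiano and Phan \cite[Theorem 2.1]{APP} for model selection. They use optimism to bound the realized regret of each base learner at the last round in which it is chosen, and obtain high-probability bounds of order $\sqrt T$ or larger. The first step of our proof is their idea, applied to UCB. The last step uses two other familiar devices. One is Wald's identity \cite{Wa}, long used to bound the mean time a random walk takes to cross a curved boundary \cite{Si}. The other is to bound the regret by a fraction of itself, as in Zimmert and Seldin \cite{ZS}. We have not seen these combined to prove the logarithmic bound for UCB.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\paragraph*{Problem A: Hidden actions and common IID rewards.}
We use the model of \cite{CJJ}. There are $M$ players, and player $i$ has a set $\mathcal K_i$ of $K_i$ arms, so there are $K=K_1\cdots K_M$ arm-tuples. Each tuple $a$ has a reward distribution $F_a$ on $[0,1]$ with mean $\mu_a$. In round $t$ the players' choices form a tuple $a(t)$, and all of them receive the same reward $X(t)$, a fresh draw from $F_{a(t)}$. Equivalently, each tuple has its own IID sequence, drawn in advance, whose $s$th entry is revealed at its $s$th pull. The players may agree on a strategy beforehand, but during play each sees only the rewards and their own actions.

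Fix a tuple $a^*$ with the largest mean $\mu^*$, and let $\Delta_a=\mu^*-\mu_a$. Write $n_a(t)$ for the number of pulls of $a$ in the first $t$ rounds and $\hat\mu_a(t)$ for the average reward from those pulls. The \emph{realized loss} on $a$ is
\[
Y_a(t)=\sum_{s\le t}\bigl(\mu^*-X(s)\bigr)I\{a(s)=a\}=n_a(t)\bigl(\mu^*-\hat\mu_a(t)\bigr),
\]
where $I$ denotes an indicator. Given $a(s)=a$, the reward $X(s)$ has mean $\mu_a$. Hence the expected regret $R_T=\E\bigl[T\mu^*-\sum_{t\le T}X(t)\bigr]$ decomposes as
\begin{equation}\label{eq:decomp}
R_T=\sum_a r_a,\qquad\text{where}\quad r_a:=\E[Y_a(T)]=\Delta_a\,\E[n_a(T)].
\end{equation}
Logarithms are natural, and $x_+=\max(x,0)$.

\paragraph*{Our Contributions.}
We prove \cite[Theorem 1]{CJJ} with no deviation bound for inferior tuples, no threshold on their pulls and no parameter to tune. The same inequality gives the gap-independent bound \cite[Theorem 2]{CJJ}. We do not treat the separate results of \cite{CJJ} on Markovian rewards and on rewards that differ between players.

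\section{Multi-player UCB: Algorithm and Main Results}

After $t$ rounds, where $K\le t<T$, the index of a tuple $a$ is
\begin{equation}\label{eq:index}
\eta_a(t)=\hat\mu_a(t)+\sqrt{\frac{2\log(1/\delta_t)}{n_a(t)}},
\qquad T^{-2}\le\delta_t\le t^{-2}.
\end{equation}
Here $(\delta_t)$ is any deterministic sequence in the stated range, the same for all players and tuples. The pseudocode of \cite{CJJ} takes $\delta_t=t^{-2}$, while the proof there takes $\delta_t=T^{-2}$. Both choices are covered.

\begin{algorithm}[H]
\caption{\texttt{mUCB} \cite{CJJ}, as run by player $i$}
\begin{algorithmic}[1]
\State In rounds $1,\dots,K$, go through all tuples in lexicographic order, playing the $i$th coordinate of each and recording its reward.
\For{$t=K,\dots,T-1$}
\State Let $a$ be the lexicographically first tuple maximizing $\eta_a(t)$.
\State In round $t+1$, play $a_i$ and record the reward as a sample of $a$.
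\EndFor
\end{algorithmic}
\end{algorithm}

If the players hold the same records, they select the same tuple, so that tuple is played and they all record the same reward for it. By induction their records are always identical and correct. Thus $a(t+1)$ maximizes $\eta_a(t)$ for $K\le t<T$.

\begin{theorem}\label{thm:main}
In Problem A, the regret of \texttt{mUCB} at any horizon $T\ge1$ satisfies
\begin{equation}\label{eq:new}
R_T\le\sum_{a:\Delta_a>0}\left(4+\frac{4\log T}{\Delta_a}\right),
\end{equation}
as well as the bound of \cite[Theorem 1]{CJJ},
\begin{equation}\label{eq:old}
R_T\le3\sum_a\Delta_a+\sum_{a:\Delta_a>0}\frac{(6+4\sqrt2)\log T}{\Delta_a}.
\end{equation}
\end{theorem}

Section \ref{sec:proofs} proves this theorem and its gap-independent companion.

\begin{theorem}\label{thm:free}
In Problem A, the regret of \texttt{mUCB} satisfies $R_T\le2K+2\sqrt{KT\log T}$.
\end{theorem}

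Although the model of \cite{CJJ} has rewards in $[0,1]$, the proof there uses only that they are $1$-subgaussian. This means $\E[e^{\lambda(X-\mu_a)}]\le e^{\lambda^2/2}$ for $X\sim F_a$ and all real $\lambda$. Our method reaches that generality too, again for every schedule in \eqref{eq:index}.

\begin{theorem}\label{thm:subg}
The bound \eqref{eq:old} remains true if the $F_a$ are arbitrary $1$-subgaussian distributions on $\mathbb R$.
\end{theorem}

This extension is proved in Appendix \ref{app} and is not needed for the first two theorems.

\section{Regret Analysis: Proofs of the Main Results}\label{sec:proofs}

The only result we quote is Hoeffding's inequality \cite{Ho}: if $\bar X_s$ is the average of $s$ IID variables in $[0,1]$ with mean $\mu$, then $P(\bar X_s\le\mu-\epsilon)\le e^{-2s\epsilon^2}$ for $\epsilon\ge0$. We assume $K\ge2$, since otherwise there is no regret.

\begin{proof}[Proof of Theorem \ref{thm:main}]
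Let
\[
W=\max_{K\le t<T}\ t\,\bigl(\mu^*-\eta_{a^*}(t)\bigr)_+ ,
\]
with $W=0$ if $T\le K$. Suppose the last pull of $a$ is in round $t+1>K$. Then $\eta_a(t)\ge\eta_{a^*}(t)\ge\mu^*-W/t$. Multiplying by $n_a(t)\le t$ and rearranging gives
\begin{equation}\label{eq:last}
Y_a(t)\le2\sqrt{n_a(t)\log T}+W.
\end{equation}
The last pull adds at most $1$ to the loss, so
\begin{equation}\label{eq:key}
Y_a(T)\le2\sqrt{n_a(T)\log T}+W+1.
\end{equation}
This also holds if $a$ is not pulled after round $K$, for then $Y_a(T)\le1$.

Hoeffding's inequality, with a union bound over the at most $t$ values of $n_{a^*}(t)$, gives $P(\eta_{a^*}(t)<\mu^*)\le t\delta_t^4\le t^{-7}$. As $\mu^*-\eta_{a^*}(t)\le1$, we get $\E[W]\le\sum_{t\ge2}t^{-6}<1$.

Now let $\Delta_a>0$. Insert $2\sqrt{n\log T}\le\Delta_an/2+2\log T/\Delta_a$ in \eqref{eq:key} and take expectations. By \eqref{eq:decomp},
\[
r_a\le\frac{r_a}{2}+\frac{2\log T}{\Delta_a}+2,
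\]
which proves \eqref{eq:new}. For $T\ge2$ this implies \eqref{eq:old}, because $4<(2+4\sqrt2)\log2$ and $\Delta_a\le1$. For $T=1$, \eqref{eq:old} follows from $R_1\le\sum_a\Delta_a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Sum \eqref{eq:key} over $a$, use the Cauchy--Schwarz bound $\sum_a\sqrt{n_a(T)}\le\sqrt{KT}$, and take expectations.
\end{proof}

\begin{remark}
(i) One may instead sum \eqref{eq:key} over only the $J$ tuples with $\Delta_a>\sqrt{(\log T)/T}$, since the others together cost at most $\sqrt{T\log T}$. This gives $R_T\le2J+(1+2\sqrt J)\sqrt{T\log T}$, which implies \cite[Theorem 2]{CJJ} in the form stated there.

(ii) The coefficient of $\log T$ in \eqref{eq:new} cannot be lowered. Take two tuples $a^*$ and $a$ with constant rewards and a fixed gap $\Delta>0$. By \eqref{eq:new}, $n_a(T)=O(\log T)$. So if $a^*$ is last pulled in round $t+1$, both $t$ and $n_{a^*}(t)$ are $T-O(\log T)$. The inequality $\eta_a(t)\le\eta_{a^*}(t)$ then gives $2\sqrt{(\log t)/n_a(t)}\le\Delta+o(1)$, whence $R_T\ge(4-o(1))(\log T)/\Delta$.
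\end{remark}

\section{Conclusions}

The regret bound for \texttt{mUCB} follows from the pathwise inequality \eqref{eq:key} and one lower-tail estimate for the best tuple. An inferior tuple that looks better than it is may receive extra pulls, but it looks better only because it has paid more, and the realized loss accounts for this exactly. Taking $M=1$ gives the same simplification for single-player UCB.

\appendix
\section{Addendum to Section \ref{sec:proofs}: Unbounded Rewards}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:subg}]
If $T\le K$, no tuple is pulled twice and \eqref{eq:old} is immediate. Assume $T>K\ge2$, so that $L:=\log T>1$. Neither \eqref{eq:decomp} nor \eqref{eq:last} used boundedness. We need new estimates only for the last pull and for $\E[W]$.

\emph{The last pull.} It adds at most $\Delta_a+V$ to $Y_a$, where $V=\max_{t\le T}(\mu_{a(t)}-X(t))$. For $\lambda>0$, Jensen's inequality gives
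\[
e^{\lambda\E[V]}\le\sum_{t\le T}\E\bigl[e^{\lambda(\mu_{a(t)}-X(t))}\bigr]\le Te^{\lambda^2/2}.
\]
Taking $\lambda=\sqrt{2L}$ yields $\E[V]\le\sqrt{2L}$.

\emph{The mean of $W$.} Let $\bar X_s$ be the average of the first $s$ entries in the reward sequence of $a^*$, and let $Z_s=\sqrt s\,(\mu^*-\bar X_s)$. By Markov's inequality, $P(Z_s>v)\le e^{-v^2}\E[e^{vZ_s}]\le e^{-v^2/2}$ for $v>0$. Put $u_t=2\sqrt{\log t}$, so that $t=e^{u_t^2/4}$. If $K\le t<T$ and $n_{a^*}(t)=s$, then $t\ge s+1$, because another tuple has been pulled. Therefore
\[
t\bigl(\mu^*-\eta_{a^*}(t)\bigr)_+
\le\frac{e^{u_t^2/4}(Z_s-u_t)_+}{\sqrt s}
\le\frac1{\sqrt s}\int_{u_{s+1}}^\infty e^{v^2/4}\,I\{Z_s>v\}\,dv.
\]
The right side does not involve $t$, so its sum over $s\ge1$ bounds $W$. Using $\int_u^\infty e^{-v^2/4}dv\le(2/u)e^{-u^2/4}$, we obtain
\[
\E[W]\le\sum_{s\ge1}\frac{1}{\sqrt s\,(s+1)\sqrt{\log(s+1)}}
\le\frac2{\sqrt{\log2}}\sum_{s\ge1}\left(\frac1{\sqrt s}-\frac1{\sqrt{s+1}}\right)<2.41.
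\]

\emph{Conclusion.} In place of \eqref{eq:key}, inequality \eqref{eq:last} now gives
\[
Y_a(T)\le2\sqrt{(n_a(T)-1)L}+W+\Delta_a+V,
\]
and this also holds when $n_a(T)=1$. For $\Delta_a>0$, bound the first term on the right by $\Delta_a(n_a(T)-1)/2+2L/\Delta_a$ and take expectations, as before. The result is
\[
r_a\le\Delta_a+\frac{4L}{\Delta_a}+2\,\E[V+W].
\]
Since $L>1$, we have $2\,\E[V+W]\le7.7\sqrt L\le2\sqrt{15L}\le2\Delta_a+7.5L/\Delta_a$. Hence $r_a\le3\Delta_a+11.5L/\Delta_a$. As $11.5<6+4\sqrt2$, summing over $a$ proves \eqref{eq:old}.
\end{proof}

\end{document}
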